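# The Cost of Distance in Blockchain Sharding: Nearly Tight Bounds for Single-Site Transaction Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharding lets a blockchain process transactions in parallel on $s$ shards, but transactions that share accounts must still be serialized across the network. We determine how much time this takes when communication delay is the bottleneck. Consider a batch in which each transaction accesses at most $k\ge2$ accounts within distance $d$ of its home shard, and each account is accessed by at most $l$ transactions. Communication is synchronous and message size is unrestricted. Each transaction is decided at a single shard of the scheduler's choice, and account states may move between shards.

We prove that for $kl\le d$ the worst-case optimal makespan over weighted shard graphs is
$$d\cdot\log^{2-1/k}s,$$
up to a factor polynomial in $\log\log s$. Thus two-account payments cost about $d\log^{3/2}s$, and the $d\log^2 s$ delay of cluster-based schedulers is essentially unavoidable once $k\ge\log\log s$. The lower bound holds for every schedule in this model, even an offline one that spends no time on execution. Its proof combines a Ramanujan graph with a high-dimensional sphere. The upper bound is attained by a distributed scheduler that knows the shard graph and $k$, but neither $d$ nor $l$. On every batch, this scheduler is an $O(k+\log^{2-1/k}s\cdot\log\log s)$ approximation to the optimal schedule.

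## I. Introduction

A blockchain in which every node processes every transaction does not become faster as nodes are added. *Sharding* protocols such as OmniLedger [1] and ByShard [2] address this by dividing the nodes and the accounts among $s$ shards. Unrelated transactions then proceed in parallel. Transactions that share an account *conflict*, and a scheduler must put them in a consistent order.

Adhikari, Busch and Popovic [3] formulated the batch version of this scheduling problem on a weighted shard graph $G_s$. Each transaction accesses at most $k$ accounts, all within distance $d$ of its home shard, and at most $l$ transactions access any account. Every schedule takes $\Omega(l+d)$ rounds. Their centralized scheduler takes $O(kld)$ rounds. Their distributed scheduler, built on a hierarchy of clusters, is an $O(kd\log d\log s)$ approximation.

In later work [4], which also handles online arrivals, the same authors let cluster leaders fetch account states and decide many transactions at once. This *stateful* scheduler has ratio $O(\log s\cdot\min\{k,\sqrt s\}+\log^2s)$. The last term reflects a delay of $d\log^2s$: an account is served by $O(\log s)$ leaders, each at distance $O(d\log s)$.

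These results leave open how much of this delay is necessary. In packet routing, congestion plus dilation is always achievable up to a constant [5], so one might hope for $O(kl+d)$ rounds here. We show that no such bound holds. We also identify the correct power of $\log s$, which depends on the transaction size.

| Accounts per transaction | Lower bound (Theorem 3) | Upper bound (Theorem 2) |
|---|---|---|
| $k=2$ | $\Omega\big(d\log^{3/2}s/(\log\log s)^{5/2}\big)$ | $O\big(d\log^{3/2}s\,(\log\log s)^{1/2}\big)$ |
| fixed $k\ge 2$ | $\Omega\big(d\log^{2-1/k}s/(\log\log s)^{3-1/k}\big)$ | $O\big(d\log^{2-1/k}s\,(\log\log s)^{1/k}\big)$ |
| $k\ge\log\log s$ | $\Omega\big(d\log^{2}s/(\log\log s)^{3}\big)$ | $O(d\log^2 s)$ |

**Table I.** Worst-case optimal makespan of single-site schedules (Definition 1), over weighted graphs with $s$ shards and batches with $kl\le d$.

### A. Contributions

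All results concern *single-site* schedules, in which each transaction is decided at one shard. That shard can be anywhere in the network.

- **Lower Bound for All Schedules:** For every $k\ge2$, every $d$ and all large $s$, we construct an instance on which every schedule needs $\Omega(d\log^{2-1/k}s/(\log\log s)^{3-1/k})$ rounds (Theorem 3). This is the main result. The schedule may be computed offline and need not use clusters or phases. The load $l$ of the instance does not depend on $d$, and it is $s^{o(1)}$ for fixed $k$.

- **Leader Timetables:** On any shard graph, each shard can be given a sequence of $O(\log^{1-1/k}s\,(\log\log s)^{1/k})$ leaders within distance $O(kd\log s)$, so that any $k$ shards at pairwise distance at most $2d$ have the same leader in some position (Theorem 1). For $k=2$ this square-root saving was recently found for tree covers [6]. We obtain the saving for every $k$.

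- **Distributed Scheduler:** Let
$$\Lambda=\min\big\{\log^2s,\ \ k\log^{2-1/k}s\,(\log\log s)^{1/k}\big\}.$$
Using precomputed timetables, we give a stateful scheduler with makespan $O(\Lambda d+(k+\Lambda/\log s)\,l)$. It is an $O(k+\Lambda)$ approximation on every batch (Theorem 2). For batches with fixed $k$, this improves the ratio of [4] by a power of $\log s$.

The lower bound concerns the optimal makespan itself. It shows that no analysis against the benchmark $l+d$ can give a substantially better ratio, but it is not a hardness of approximation result. It also does not cover protocols that recompute a transaction's outcome independently at several shards.

**Paper Organization:** Section II reviews related work and Section III fixes the model. Section IV constructs the timetables, and Section V uses them in a scheduler. Section VI proves the lower bound and is independent of the two sections before it. Section VII concludes.

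## II. Related Work

Formal guarantees for sharded transaction processing have been given for batches [3], for online arrivals [4], and for stability under adversarial injection [7]. The distributed schedulers in these papers use sparse covers [8], [9] and pay both for the overlap of the clusters and for their diameter. The hardness result in [4] concerns the dependence on $\min\{k,\sqrt s\}$ and says nothing about the cost of distance.

In distributed transactional memory, Busch, Herlihy, Popovic and Sharma [10] bound execution time when objects travel to transactions that stay at their own nodes. Our lower bound must also handle schedules that choose where each transaction runs. A model in which both objects and transactions move is studied in [11], with communication cost as the objective.

Linial and Saks [12] showed that every graph decomposes into logarithmically many color classes whose clusters have logarithmic diameter. They also showed that neither parameter can be much smaller while the other stays polylogarithmic. These are two separate obstructions, and they do not imply that the product of the parameters must be paid in time. A schedule might, for example, pay once to gather accounts and make only short moves afterwards.

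The closest mathematical work is on tree covers. Petruschka, Petruschka and Tzalik [6] turn a Ramsey tree cover with $t$ trees into an ordinary tree cover with $O(\sqrt t)$ trees. The number of phases in the case $k=2$ of Theorem 1 reflects the same phenomenon, and we do not claim it as new. Chen, Tan and Xu [13], and Chen, Huang, Tan and Xu [14], prove lower bounds on the distortion achievable with a given number of trees. The use of a symmetric quotient space with a theorem of Borsuk–Ulam type appears in [13]. Those bounds count trees. The new step here is a bound on the *total distance traveled*, in which the number of meetings and the distance between meetings multiply.

We also use several classical ideas. Reducing the number of leaders through intersecting choices goes back to quorum systems [15]. Lemma 4(c) is the branching argument of Erdős and Lovász [16]. The count in Lemma 7 is related to the bounds of Füredi and Gyárfás [17] on covering $k$-sets by partitions. Lemma 8 uses the carrier method [18] and a simplicial version of barycenter spaces [19].

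## III. Technical Preliminaries

Logarithms are base 2, $[n]=\{1,\dots,n\}$, $s\ge4$ and $k\ge2$. Constants hidden in asymptotic notation are absolute unless $k$ is said to be fixed.

**Blockchain Sharding Model.** As in [3], each shard runs an internal consensus protocol and is treated as one reliable process. Time is divided into synchronous rounds. The shard graph $G_s$ is a complete graph on a set $V$ of $s$ shards. Its positive integer weights form a metric $\mathrm{dist}$, and a message from $u$ to $v$ takes $\mathrm{dist}(u,v)$ rounds. Message size and local computation are not charged. We write $B(u,r)$ for the closed ball of radius $r$ around $u$.

**Transactions.** Each account $o$ belongs to a shard $S(o)$. A batch of transactions is present at time 0. Transaction $T$ has a home shard $S(T)$ and a nonempty set $\mathcal O(T)$ of at most $k$ accounts. Every access is treated as a write, so two distinct transactions *conflict* if they share an account.

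The *radius* of the batch is $d=\max_T\max_{o\in\mathcal O(T)}\mathrm{dist}(S(T),S(o))$, and we assume $d\ge1$. Its *load* $l$ is the largest number of transactions that access one account.

**Definition 1 (Single-Site Schedule).** A schedule assigns to each transaction $T$ a site $c(T)\in V$ and a round $t(T)\ge1$ such that:

- **(S1)** $t(T)\ge\mathrm{dist}(S(T),c(T))$, and $t(T)\ge \mathrm{dist}(S(o),c(T))$ for all $o\in\mathcal O(T)$;
- **(S2)** if $T$ and $T'$ conflict, then $|t(T)-t(T')|\ge\mathrm{dist}(c(T),c(T'))$;
- **(S3)** if $T$ and $T'$ conflict, then $t(T)\ne t(T')$.

The *makespan* is $\max_Tt(T)$, and $\mathrm{OPT}$ is its minimum over all schedules.

Condition (S1) gives the transaction and its accounts time to reach the site. Condition (S2) gives the outcome of a transaction time to reach the site of any later conflicting one. By (S1), sending outcomes back to the home and account shards at most doubles the makespan.

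**Example 1.** In the voting protocol of [3], $c(T)$ is the home shard and $t(T)$ is the round in which it decides to commit or abort. A decision reaches the shared account before the next vote on that account is cast, so (S2) follows from the triangle inequality. In the stateful protocol of [4], $c(T)$ is the leader that pre-commits $T$.

**Lemma 1 (Basic Lower Bound).** $\mathrm{OPT}\ge\max\{l,d/2\}$.

*Proof.* The first bound follows from (S3). For the second, some $T$ and $o\in\mathcal O(T)$ have $\mathrm{dist}(S(T),S(o))=d$, and $c(T)$ is at distance at least $d/2$ from one of these two shards. ∎

**Cited Results.** A partition *splits* a set if the set is not contained in one cluster. A map $f$ between spaces with an action of a group is *equivariant* if $f(gx)=gf(x)$ for all $g$ and $x$. We use four known theorems.

1. *Random partitions* [20], [21]. There is a constant $c_0\ge1$ with the following property. For every $s$-point metric and $r>0$, one can efficiently sample a partition into clusters of diameter at most $c_0r\log s$ that splits any given ball of radius $r$ with probability at most $1/16$.

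2. *Ramanujan graphs* [22]. Let $p'$ and $Q>2\sqrt{p'}$ be distinct primes congruent to 1 modulo 4, with $p'$ a square modulo $Q$. There is a connected $(p'+1)$-regular Cayley graph of $\mathrm{PSL}_2(\mathbb F_Q)$ with girth at least $2\log_{p'}Q$. All its adjacency eigenvalues except the largest have absolute value at most $2\sqrt{p'}$.

3. *Primes in progressions* (a consequence of the Siegel–Walfisz theorem [23]). For fixed $A$, all large $x$ and every integer $1\le b\le(\log x)^A$, the interval $[x,2x]$ contains a prime congruent to 1 modulo $b$.

4. *Dold's theorem* [24], [25]. For a prime $p$, there is no continuous equivariant map from an $n$-connected $\mathbb Z_p$-space to a finite simplicial complex of dimension at most $n$ with a free simplicial $\mathbb Z_p$-action.

## IV. Leader Timetables

A timetable tells each shard where to send its accounts in each phase. It does not depend on the transactions.

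**Definition 2 (Timetable).** A *$(k,\delta)$-timetable* with $\tau$ phases, radius $\Delta$ and multiplicity $\mu$ is a sequence of maps $L_1,\dots,L_\tau:V\to V$ with two properties. First, $\mathrm{dist}(u,L_t(u))\le\Delta$ for all $u$ and $t$. Second, for every nonempty set $U$ of at most $k$ shards with diameter at most $\delta$, at least $\mu$ of the maps are constant on $U$.

### A. Shard Clustering

**Lemma 2.** For $r>0$ and an integer $J\ge16\log s$, there are $J$ partitions of $V$ into clusters of diameter at most $c_0r\log s$ such that each ball $B(u,r)$ is split by at most $J/4$ of them.

*Proof.* Sample the partitions independently. By the Chernoff bound, a given ball is split at least $J/4$ times with probability at most $(e/4)^{J/4}\le s^{-2}$. Take a union bound over the $s$ balls. ∎

In each cluster we designate one member as its leader. Using one partition per phase gives $\Theta(\log s)$ phases. To do better, we offer $q$ partitions in each phase and let every shard pick one. Then $\tau\approx(\log s)/q$ phases accommodate all the partitions. Any $k$ shards that pick at random agree about once in $q^{k-1}$ phases, so $q$ can be nearly $\log^{1/k}s$.

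Independent random picks do not work for all sets $U$ at once. Instead, each shard selects its sequence of picks from a small code.

### B. Selecting Code Words

Call an integer $q\ge2$ *admissible* if $q^kk^2\log\log s\le\log s$. Fix such a $q$ and a large absolute constant $C\ge16$, and put
$$P=\Big\lceil\frac{C\log s}{q^k}\Big\rceil,\quad \tau=q^{k-1}P,\quad J=q\tau,\quad M=kJ,\quad W=k^2M^k+1 .$$
Then $C\log s\le J\le(C+1)\log s$ and $P\ge Ck^2\log\log s$. Since $k\le\log s$, we also have $k\ln W=O(k^2(\log\log s+\log C))$. Hence, for $C$ large enough,
$$W^ke^{-P/6}\le 1/4. \tag{1}$$

The set $I=[\tau]\times[q]$, of size $J$, will index the partitions. Consider words $w_1,\dots,w_W\in[q]^\tau$ and a set $D\subseteq I$ of unusable partitions. A nonempty set $A\subseteq[W]$ with $|A|\le k$ is *$D$-blocked* if fewer than $P/4$ pairs $(t,b)\in I\setminus D$ satisfy $w_i(t)=b$ for all $i\in A$.

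**Lemma 3.** The words can be chosen so that, for every $D\subseteq I$ with $|D|\le J/4$, some subset of $[W]$ of size at most $M$ meets every $D$-blocked set.

*Proof.* Choose all letters independently and uniformly. Fix $D$ and $A$. The number of pairs counted in the definition is a sum of independent indicators, one for each $t$. Its mean is $(J-|D|)/q^{|A|}\ge3P/4$. By the Chernoff bound, $A$ is $D$-blocked with probability at most $e^{-P/6}$.

These events are independent for disjoint sets $A$, and there are at most $W^k$ sets. By (1), the probability that some $D$ has $J$ pairwise disjoint blocked sets is at most $2^J4^{-J}<1$. Fix words for which this does not happen. For each $D$, the union of a maximal disjoint family of blocked sets has at most $kJ=M$ elements and meets every blocked set. ∎

Fix these words. For $|D|\le J/4$, let $\mathcal H(D)$ be the family of subsets of $[W]$ of size at most $M$ that meet every $D$-blocked set. It is nonempty by Lemma 3. Call $A\subseteq[W]$ *$D$-forced* if it meets every member of $\mathcal H(D)$.

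**Lemma 4.** Let $D\subseteq D'\subseteq I$ with $|D'|\le J/4$.

- (a) Every $D$-blocked set is $D$-forced, and the empty set is not.
- (b) Every $D$-forced set is $D'$-forced.
- (c) At most $M^k$ inclusion-minimal $D$-forced sets have size at most $k$.

*Proof.* Part (a) is immediate. For (b), every $D$-blocked set is $D'$-blocked, so $\mathcal H(D')\subseteq\mathcal H(D)$.

For (c), grow a tree of sets from the root $\emptyset$. If a node $A$ is not forced and $|A|<k$, fix $Z\in\mathcal H(D)$ disjoint from $A$, and give $A$ the children $A\cup\{z\}$ for $z\in Z$. The tree has at most $M^k$ leaves.

Let $A^*$ be a minimal forced set of size at most $k$. A node $A\subsetneq A^*$ is not forced, and $A^*$ meets the set $Z$ fixed for $A$. So some child of $A$ is contained in $A^*$. It follows that $A^*$ occurs in the tree, necessarily as a leaf. ∎

**Theorem 1 (Timetables).** Let $q$ be 1 or admissible. Put $\kappa=1$ if $q=1$ and $\kappa=k$ otherwise, and let $\theta=\lceil c_0\kappa\log s\rceil$. There is $\tau=O((\log s)/q)$ such that, for every $\delta\ge1$, the graph $G_s$ has a $(k,\delta)$-timetable with $\tau$ phases, radius $\theta\delta$ and multiplicity $\tau/(4q^{k-1})$.

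*Proof.* For $q=1$, apply Lemma 2 with $r=\delta$ and $J=\tau=\lceil16\log s\rceil$. Let $L_t(u)$ be the leader of the cluster of $u$ in partition $t$. A set of diameter at most $\delta$ lies in a ball of radius $\delta$, so at least $3\tau/4$ maps are constant on it.

Now let $q$ be admissible. Apply Lemma 2 with $r=k\delta$ to obtain partitions $\mathcal P_{t,b}$ for $(t,b)\in I$. For $j\in[k]$, define
$$D_j(u)=\{(t,b)\in I:\ \mathcal P_{t,b}\text{ splits }B(u,j\delta)\}.$$
Each of these sets has size at most $J/4$. By inclusion of balls, for $2\le j\le k$,
$$\mathrm{dist}(u,v)\le\delta\ \Longrightarrow\ D_{j-1}(u)\subseteq D_j(v). \tag{2}$$

Shard $u$ selects an index $i(u)\in[W]$ that lies in no minimal $D_j(u)$-forced set of size at most $k$, for any $j\in[k]$. By Lemma 4(c), at most $k^2M^k<W$ indices are excluded. Let $L_t(u)$ be the leader of the cluster of $u$ in $\mathcal P_{t,b}$, where $b=w_{i(u)}(t)$. The radius is at most $\theta\delta$.

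Suppose that fewer than $P/4=\tau/(4q^{k-1})$ maps are constant on a set $U$ as in Definition 2. Let $D^*$ index the partitions that split $U$, and let $A_0=\{i(u):u\in U\}$. Whenever the words indexed by $A_0$ all have letter $b$ in position $t$ and $(t,b)\notin D^*$, the map $L_t$ is constant on $U$. So $A_0$ is $D^*$-blocked. Since $D^*\subseteq D_1(u)$, the set $A_0$ is $D_1(u)$-forced for every $u\in U$.

For $j=1,\dots,k$ we find $u_j\in U$ and a nonempty $D_j(u_j)$-forced set $A_j\subsetneq A_{j-1}$. Choose $u_j$ with $i(u_j)\in A_{j-1}$. The set $A_{j-1}$ is $D_j(u_j)$-forced: this was just shown for $j=1$, and it follows from (2) and Lemma 4(b) for $j>1$. Let $A_j$ be a minimal $D_j(u_j)$-forced subset of $A_{j-1}$. It is nonempty by Lemma 4(a), and it omits $i(u_j)$ by the selection rule.

This gives $1\le|A_k|\le|A_0|-k\le0$, a contradiction. ∎

For fixed $k$, each timetable can be built in randomized polynomial time. Indeed, a set $A$ is forced exactly when the blocked sets have no hitting set of size at most $M$ that avoids $A$. A search tree with at most $k^M=s^{O(1)}$ leaves decides this.

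## V. Distributed Scheduler

### A. Distributed Scheduling Algorithm

The shards precompute the timetables of Theorem 1 for $\delta=1,2,4,\dots$. Once $\delta$ reaches the diameter of $G_s$, the same timetable serves for all larger values.

Each account carries its current state and a list of pending transactions, and is held by at most one shard at a time. A transaction is *ready* at a shard if that shard holds all of its accounts and the transaction is pending in each of them.

> **Algorithm 1: TimetableScheduler$(q)$**
>
> At time 0, the home shard of each transaction $T$ sends $T$ to $S(o)$ for every $o\in\mathcal O(T)$.
>
> For epoch $i=0,1,2,\dots$, use the $(k,2^i)$-timetable and put $\Delta_i=\theta2^i$. For phase $t=1,\dots,\tau$:
>
> 1. **Send** ($\Delta_i$ rounds). Each shard $u$ adds newly received transactions to the pending lists of its accounts. It sends the accounts with nonempty lists to $L_t(u)$.
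> 2. **Execute** ($\Delta_i$ rounds). In each round, each shard picks a maximal conflict-free set of ready transactions. It commits or aborts each one, updates the account states, and removes the transaction from the pending lists.
> 3. **Return** ($\Delta_i$ rounds). Accounts return to their own shards, which record the committed subtransactions in order.

### B. Analysis for General Graphs

**Lemma 5 (Upper Bound).** Algorithm 1 produces a schedule with makespan
$$O\Big(\frac{\kappa\, d\log^2s}{q}+q^{k-1}kl\Big).$$

*Proof.* Transactions and accounts reach their sites by messages, so (S1) and (S2) follow from the triangle inequality. Condition (S3) holds because an account has one holder, which executes a conflict-free set in each round. A transaction enters each pending list once, so it is executed at most once.

Let $i$ be the first epoch with
$$2^i\ge2d\qquad\text{and}\qquad \tau\Delta_i\ge4q^{k-1}kl .$$
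Then $i\ge1$, and epoch $i-1$ lasts at least $d$ rounds. So every transaction has reached its account shards when epoch $i$ begins.

Suppose that $T$ is still unexecuted at the end of epoch $i$. Its account shards form a set of at most $k$ shards with diameter at most $2d$. By Theorem 1, $T$ was ready in at least $\tau\Delta_i/(4q^{k-1})\ge kl$ execution rounds. By maximality, a transaction conflicting with $T$ was executed in each of them. But only $k(l-1)$ transactions can conflict with $T$, a contradiction.

Epochs $0,\dots,i$ take at most $6\tau\Delta_i$ rounds. By the minimality of $i$, we have $\tau\Delta_i\le\max\{4d\theta\tau,\ 8q^{k-1}kl\}$, which gives the bound. ∎

**Theorem 2 (Approximation).** For a choice of $q$ that depends only on $s$ and $k$, Algorithm 1 has makespan
$$O\big(\Lambda d+(k+\Lambda/\log s)\,l\big)$$
on every shard graph and batch. In particular, it is an $O(k+\Lambda)$ approximation to the optimal single-site schedule, and its makespan is $O(\Lambda d)$ when $kl\le d$. Moreover, $\Lambda=O(\log^{2-1/k}s\cdot\log\log s)$.

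*Proof.* Put $y=(\log s/\log\log s)^{1/k}$, so that $\Lambda=\log^2s\cdot\min\{1,k/y\}$. If $y\le6k$, then $\log^2s\le6\Lambda$, and Lemma 5 with $q=1$ gives the bound.

Otherwise take $q=\lfloor y/k^{2/k}\rfloor$. Since $k^{2/k}\le3$, this $q$ is admissible and $q\ge y/6$. Hence $k\log^2s/q\le6\Lambda$. Admissibility also gives $kq^{k-1}\le(\log s)/q\le6\Lambda/\log s$. Lemma 5 again gives the bound. The approximation ratio follows from Lemma 1.

For the last claim, write $L=\log\log s$. If $k\ge L$, then $\log^2s\le2\log^{2-1/k}s$. If $2\le k\le\sqrt L$, then $kL^{1/k}\le L$. If $\sqrt L\le k\le L$, then $L^{1/k}=O(1)$, so $kL^{1/k}=O(L)$. ∎

## VI. Lower Bound for All Schedules

The hard shard graph is the product of an expander $F$ and a net of a sphere, divided by a cyclic group that acts on both. A schedule makes the accounts walk in $F$.

Suppose the schedule fits into few time windows, each much shorter than the girth of $F$. Near every point of the sphere, expansion then forces many accounts into one small ball of $F$ at the start of some window. The resulting distribution of accounts varies continuously over the sphere and respects the group action. We show that a graph of high girth admits no such family of concentrated distributions.

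### A. The Hard Instance

Let $m$ be an integer larger than a suitable absolute constant, and assume for now that $2\le k\le\log m$. Put
$$h=\Big\lfloor\frac m{\log m}\Big\rfloor,\qquad r=\Big\lfloor\frac{m}{500\log^2m}\Big\rfloor,\qquad N=\Big\lfloor\frac12\Big(\frac h2\Big)^{1-1/k}\Big\rfloor,\qquad R=Nr .$$
Here $N\le m$ is the number of windows, $r$ is their length, and $R\le m^2$. We will show that the makespan is at least $Rd$.

**The expander.** Choose primes
$$p\in[m^3,2m^3],\qquad p'\in[m^8,2m^8],\qquad Q\in[2^m,2^{m+1}]$$
with $p'\equiv1\pmod 4$ and $Q\equiv1\pmod{4pp'}$. They exist by the result on primes in Section III. By quadratic reciprocity, $p'$ is a square modulo $Q$.

Let $F$ be the corresponding Ramanujan graph. It has $Q(Q^2-1)/2=2^{O(m)}$ vertices. Write $\lambda$ for the largest absolute value of a nontrivial eigenvalue of its random walk matrix. Then
$$\lambda^2\le\frac4{m^8},\qquad \mathrm{girth}(F)\ge\frac{m}{5\log m}. \tag{3}$$
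Since $p$ divides $|\mathrm{PSL}_2(\mathbb F_Q)|$, this group has a subgroup $\Gamma\cong\mathbb Z_p$. By translation, $\Gamma$ acts on the Cayley graph $F$ by automorphisms, freely on the vertices.

**The sphere.** Let $\mathbb S$ be the unit sphere of $\mathbb C^{3h}$, on which $\Gamma$ acts by multiplication by $p$-th roots of unity. For $g\ne1$ and $x\in\mathbb S$,
$$|gx-x|\ge2\sin(\pi/p)\ge 4/p\ge2/m^3 .$$
Let $\eta=m^{-6}$, and let $X\subset\mathbb S$ be a maximal $\Gamma$-invariant set with pairwise distances at least $\eta$. Every point of $\mathbb S$ is at distance less than $\eta$ from $X$, since otherwise its orbit could be added. By comparing volumes, $|X|\le(3/\eta)^{6h}=2^{O(m)}$, and a ball of radius $2\eta$ contains at most $5^{6h}$ points of $X$.

**The shards.** Give $\widetilde V=X\times V(F)$ the integer-valued metric
$$\widetilde{\mathrm{dist}}\big((v,f),(v',f')\big)=\max\Big\{\Big\lceil\frac{|v-v'|}{2\eta}\Big\rceil,\ \mathrm{dist}_F(f,f')\Big\}.$$
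The group $\Gamma$ acts on both coordinates at once, by isometries, and
$$\widetilde{\mathrm{dist}}(\alpha,g\alpha)\ge m^3>4R\qquad(\alpha\in\widetilde V,\ g\ne1). \tag{4}$$
The shards are the orbits $[\alpha]$, with the metric
$$\mathrm{dist}([\alpha],[\alpha'])=d\cdot\min_{g\in\Gamma}\widetilde{\mathrm{dist}}(\alpha,g\alpha').$$

**The batch.** Each shard holds one account, which we identify with the shard. For every shard $u$ and every nonempty $U\subseteq B(u,d)$ with $|U|\le k$, there is one transaction with home $u$ and account set $U$.

The radius of this batch is $d$. A ball $B(u,d)$ contains at most $5^{6h}(p'+2)=2^{O(m/\log m)}$ shards. Hence the load is at most $2^{O(km/\log m)}$, and the numbers of shards and transactions are $2^{O(m)}$. None of these quantities depends on $d$.

### B. From a Schedule to Walks

In this subsection and the next, suppose that some assignment $(c,t)$ satisfies (S1) and (S2) and has makespan less than $Rd$.

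**Lemma 6.** There are maps $\gamma_\alpha:\{0,\dots,R-1\}\to V(F)$, for $\alpha\in\widetilde V$, such that:

- (a) $\mathrm{dist}_F(\gamma_\alpha(j),\gamma_\alpha(j+1))\le1$ for all $0\le j<R-1$;
- (b) $\gamma_{g\alpha}(j)=g\gamma_\alpha(j)$ for all $g\in\Gamma$ and all $j$;
- (c) if $\alpha_1,\dots,\alpha_k$ lie within distance 1 of a point of $\widetilde V$, then $\gamma_{\alpha_1}(j)=\dots=\gamma_{\alpha_k}(j)$ for some $j$.

*Proof.* Let $T$ access $[\alpha]$. By (S1), the orbit $c(T)$ has a point at distance less than $R$ from $\alpha$. It is unique by (4). Call it $c(T,\alpha)$, and note that $c(T,g\alpha)=g\,c(T,\alpha)$. Put $j(T)=\lfloor t(T)/d\rfloor\in\{0,\dots,R-1\}$.

If $T$ and $T'$ both access $[\alpha]$, then $c(T,\alpha)$ and $c(T',\alpha)$ are less than $2R$ apart. By (4), this pair attains the distance between the two orbits. So (S2) gives
$$\widetilde{\mathrm{dist}}\big(c(T,\alpha),c(T',\alpha)\big)\le|t(T)-t(T')|/d .$$
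The left side is an integer, and is therefore at most $|j(T)-j(T')|$.

For one $\alpha$ in each orbit, let $\gamma_\alpha(j(T))$ be the $F$-coordinate of $c(T,\alpha)$, for each $T$ that accesses $[\alpha]$. The inequality shows that this is well defined and extends, along shortest paths and by waiting, to a map satisfying (a). Define the other maps by (b). They also pass through the $F$-coordinates of the corresponding points $c(T,\cdot)$.

For (c), the batch has a transaction $T$ with account set $\{[\alpha_1],\dots,[\alpha_k]\}$. The points $c(T,\alpha_i)$ lie in one orbit and are less than $2R+2$ apart. They coincide by (4), so $j=j(T)$ works. ∎

### C. Short Schedules Concentrate Accounts

For $x\in\mathbb S$, let $\omega_x$ be the probability distribution on $X$ with $\omega_x(v)$ proportional to $\max\{0,\eta-|x-v|\}$. Let $\nu_x$ be the product of $\omega_x$ and the uniform distribution on $V(F)$.

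Divide the steps $0,\dots,R-1$ into $N$ *windows* of $r$ consecutive steps. Let $\mu_x$ be the distribution of $\gamma_\alpha(j_0)$, where $\alpha\sim\nu_x$ and $j_0$ is the first step of an independent, uniformly random window. The map $x\mapsto\mu_x$ is continuous. By Lemma 6(b) it is equivariant, that is, $\mu_{gx}(gz)=\mu_x(z)$.

**Lemma 7 (Concentration).** For every $x\in\mathbb S$, some ball of radius $3r$ in $F$ has $\mu_x$-measure at least $2/h$.

*Proof.* Write $\nu=\nu_x$. Choose $f\in V(F)$ uniformly. Given $f$, choose $\alpha_i=(v_i,f_i)$ for $i\in[k]$, where $v_i\sim\omega_x$, $f_i$ is a uniform neighbor of $f$, and all choices are independent. Every $\alpha_i$ is within distance 1 of $(v_1,f)$. By Lemma 6(c), the $k$ walks always meet.

For $A\subseteq\widetilde V$, put $\varphi_A(f)=\Pr[\alpha_1\in A\mid f]$. This function results from applying the random walk matrix of $F$ to $f'\mapsto\sum_v\omega_x(v)\mathbf 1_A(v,f')$. The latter function takes values in $[0,1]$ and has mean $\nu(A)$. Hence
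$$\mathbb E\,\varphi_A=\nu(A),\qquad \mathrm{Var}\,\varphi_A\le\lambda^2\nu(A). \tag{5}$$

*Step 1: most meetings use few vertices.* Let $A_{j,z}=\{\alpha:\gamma_\alpha(j)=z\}$. For each $j$, these sets partition $\widetilde V$. Call $(j,z)$ *popular* if $\nu(A_{j,z})\ge1/(8R)$. There are at most $8R^2$ popular pairs. By (5), the probability that the walks of $\alpha_1$ and $\alpha_2$ meet at an unpopular pair is at most
$$\sum_{(j,z)\text{ unpopular}}\big(\nu(A_{j,z})^2+\lambda^2\nu(A_{j,z})\big)\le R\Big(\frac1{8R}+\lambda^2\Big)\le\frac14 .$$
So all $k$ walks meet at a popular pair with probability at least $3/4$. Fix a window for which the event $\mathcal E$, that this happens within the window, satisfies
$$\Pr[\mathcal E]\ge\frac3{4N}. \tag{6}$$
Let $j_0$ be its first step, and let $Z$ be the set of vertices in its popular pairs. Then $|Z|\le8R^2$.

*Step 2: some ball is crowded at step $j_0$.* For $z\in Z$, put
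$$B_z=\{\alpha:\mathrm{dist}_F(\gamma_\alpha(j_0),z)\le3r\}.$$
Assign each $\alpha$ with $\mathrm{dist}_F(\gamma_\alpha(j_0),Z)\le r$ to one vertex of $Z$ nearest to $\gamma_\alpha(j_0)$. Let $C_z$ be the set assigned to $z$. The sets $C_z$ are disjoint.

On $\mathcal E$, all $k$ walks are within distance $r$ of one vertex of $Z$ at step $j_0$. Thus $\alpha_1\in C_z$ for some $z$, and for that $z$ the triangle inequality gives $\alpha_2,\dots,\alpha_k\in B_z$. Therefore
$$\Pr[\mathcal E\mid f]\le\sum_{z\in Z}\varphi_{C_z}(f)\,\varphi_{B_z}(f)^{k-1}. \tag{7}$$

Let $\beta=\frac12(2N)^{-1/(k-1)}$, so $\beta\ge1/(4N)$. Suppose that $\nu(B_z)\le\beta$ for all $z\in Z$. By (3), (5) and Chebyshev's inequality, the probability that some $z$ has $\varphi_{B_z}(f)>2\beta$ is at most
$$|Z|\lambda^2/\beta\le32NR^2\lambda^2\le128/m^3<1/(4N).$$
For all other $f$, the right side of (7) is at most $(2\beta)^{k-1}=1/(2N)$. This contradicts (6).

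So $\nu(B_z)>\beta$ for some $z$. The ball of radius $3r$ around $z$ then has $\mu_x$-measure at least $\beta/N=(2N)^{-k/(k-1)}\ge2/h$. ∎

### D. A Topological Obstruction

The next lemma is independent of scheduling, and we state it for general parameters.

**Lemma 8.** Let $h,\rho\ge1$ be integers and let $p>4h(4\rho+1)$ be prime. Let $F$ be a finite simple graph with girth greater than $(8\rho+1)(2\log h+2)$. Suppose that $\Gamma=\mathbb Z_p$ acts on $F$ by automorphisms, freely on the vertices. Let $x\mapsto\mu_x$ be a continuous equivariant map from the unit sphere $\mathbb S\subset\mathbb C^{3h}$ to probability distributions on $V(F)$. Then for some $x$, every ball of radius $\rho$ has $\mu_x$-measure less than $2/h$.

*Proof.* Suppose not. We construct an equivariant map that contradicts Dold's theorem.

Triangulate $\mathbb S$ equivariantly as the join of $3h$ regular $p$-gons. Subdivide barycentrically until $\|\mu_x-\mu_{x'}\|_1\le1/h$ for any two vertices $x,x'$ of one simplex. For a nonempty simplex $\sigma$, let
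$$H_\sigma=\{z\in V(F):\ \mu_x(B_F(z,\rho))\ge2/h\text{ for some vertex }x\text{ of }\sigma\}.$$
This set is nonempty by assumption. Let $Y_\sigma$ be the subgraph of $F$ induced by the vertices within distance $2\rho$ of $H_\sigma$. Then $Y_{g\sigma}=gY_\sigma$, and $Y_{\sigma'}\subseteq Y_\sigma$ whenever $\sigma'\subseteq\sigma$.

The *core* of a graph is its largest subgraph of minimum degree at least 2. It is empty exactly when the graph is a forest. The *cycle rank* $b(Y)$ is the least number of edges whose removal makes $Y$ a forest. Both are monotone under inclusion.

*Step 1: $Y_\sigma$ has at most $h$ components, $b(Y_\sigma)<2h$, and the core of $Y_\sigma$ has fewer than $p$ vertices.*

Let $Z\subseteq H_\sigma$ be a maximal set with pairwise distances in $F$ greater than $2\rho$. The balls of radius $\rho$ around $Z$ are disjoint. For any fixed vertex $x$ of $\sigma$, each has $\mu_x$-measure at least $1/h$. Thus $|Z|\le h$.

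Every vertex of $Y_\sigma$ has a path of length at most $2\rho$ to $H_\sigma$, and every vertex of $H_\sigma$ has such a path to $Z$. These paths lie in $Y_\sigma$. So $Y_\sigma$ has a spanning forest rooted at $Z$ with depth at most $4\rho$. In particular, it has at most $h$ components.

Contract each tree of the forest. The non-forest edges form a multigraph on $|Z|$ vertices. A cycle of length $j$ in it, including a loop or a pair of parallel edges, gives a cycle of length at most $j(8\rho+1)$ in $F$.

A multigraph with $n$ vertices and at least $2n$ edges has a cycle of length at most $2\log n+2$. Indeed, repeatedly deleting vertices of degree at most 2 leaves a nonempty subgraph of minimum degree at least 3. Without such a cycle, a breadth-first search of that subgraph to depth $\lfloor\log n\rfloor+1$ would find more than $n$ vertices. The girth assumption therefore allows fewer than $2h$ non-forest edges, so $b(Y_\sigma)<2h$.

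Finally, every core vertex has a descendant in the forest, possibly itself, that is an endpoint of a non-forest edge. Otherwise its deepest descendant in the core would have degree at most 1 there. Hence the core has at most $4h(4\rho+1)<p$ vertices.

*Step 2: a strictly increasing chain of nonempty cores of graphs $Y_\sigma$ has fewer than $4h$ members.*

For a nonempty core $K$, put
$$\Psi(K)=b(K)+|E(K)|-|V(K)|=b(K)+\tfrac12\sum_{v\in V(K)}(\deg_Kv-2).$$
This is an integer with $1\le\Psi(K)\le2b(K)<4h$. Let $K\subsetneq K'$. Neither $b$ nor the degree sum decreases from $K$ to $K'$. If the degree sum is unchanged, then every vertex of $K$ has the same degree in $K'$. In that case $K'$ has an additional component, which contains a cycle, so $b$ increases. Thus $\Psi(K)<\Psi(K')$.

*Step 3: contractible complexes.*

For a subgraph $Y$ of $F$, define a simplicial complex $\mathcal A(Y)$ on $V(Y)$. A vertex set is a face if it can be covered by at most $h$ sets, each an edge or a single vertex of $Y$.

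Let $\mathcal B_\sigma$ be the complex whose vertices are the distinct nonempty cores of the graphs $Y_{\sigma'}$ with $\sigma'\subseteq\sigma$. Its faces are the chains under inclusion. Let $\mathcal C_\sigma$ be the join of $\mathcal A(Y_\sigma)$ and $\mathcal B_\sigma$. Its faces are the unions of a possibly empty face of each. Then $\mathcal C_{g\sigma}=g\mathcal C_\sigma$, and $\mathcal C_{\sigma'}\subseteq\mathcal C_\sigma$ whenever $\sigma'\subseteq\sigma$.

We claim that $\mathcal C_\sigma$ is contractible. If $Y_\sigma$ has a cycle, its core contains all other cores that occur in $\mathcal B_\sigma$. Then $\mathcal C_\sigma$ is a cone with that core as apex.

Otherwise $Y=Y_\sigma$ is a forest and $\mathcal C_\sigma=\mathcal A(Y)$. Let $u$ be a leaf of $Y$ with neighbor $w$. Adding $w$ to a face that contains $u$ gives a face, because the set covering $u$ can be taken to be the edge $uw$. Moving $u$ linearly to $w$ is therefore a deformation retraction onto the subcomplex of faces that avoid $u$, which is $\mathcal A(Y-u)$. Repeat until one vertex remains in each component. At most $h$ vertices remain, and they span a full simplex. This proves the claim.

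*Step 4: the equivariant map.*

Let $\mathcal C=\bigcup_\sigma\mathcal C_\sigma$. By Step 2, a face of $\mathcal C$ has at most $2h+(4h-1)$ vertices. So $\dim\mathcal C\le6h-2$.

The group $\Gamma$ fixes no vertex of $\mathcal C$. For vertices of $F$ this is assumed. A fixed nonempty core would contain an orbit of $p$ vertices of $F$, contrary to Step 1. Since $p$ is prime, all vertex orbits of $\mathcal C$ have size $p>6h$. Hence no nonempty face is invariant, and the action on $\mathcal C$ is free.

We build a continuous equivariant map $\Phi:\mathbb S\to\mathcal C$ with $\Phi(\sigma)\subseteq\mathcal C_\sigma$, by induction on the dimension of $\sigma$. Pick one simplex $\sigma$ from each orbit. Its boundary is already mapped into $\mathcal C_\sigma$, which is nonempty and contractible. So $\Phi$ extends over $\sigma$ with values in $\mathcal C_\sigma$. Define $\Phi$ on the translates of $\sigma$ by equivariance. This is consistent because the action on $\mathbb S$ is free, so no $g\ne1$ maps a simplex to itself.

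The sphere $\mathbb S$ has dimension $6h-1$ and is $(6h-2)$-connected. The map $\Phi$ contradicts Dold's theorem. ∎

### E. The Makespan Bound

**Theorem 3 (Lower Bound).** There are absolute constants $c>0$ and $s_0$ with the following property. For all integers $s\ge s_0$, $k\ge2$ and $d\ge1$, there are a weighted shard graph with $s$ shards and a batch of radius $d$, with at most $k$ accounts per transaction, on which every assignment satisfying (S1) and (S2) has makespan at least
$$c\cdot\frac{d\,\log^{2-1/k}s}{(\log\log s)^{3-1/k}} .$$
Each shard holds at most one account and is the home of at most one transaction. The load $l$ does not depend on $d$. It is at most $s$, and it is $s^{o(1)}$ for fixed $k$.

*Proof.* First let $k\le\log m$, and suppose that the instance of Section VI-A has such an assignment with makespan less than $Rd$. Put $\rho=3r$. For large $m$ we have $p\ge m^3>4h(4\rho+1)$. By (3),
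$$(8\rho+1)(2\log h+2)\le25r\cdot3\log m\le\frac{3m}{20\log m}<\mathrm{girth}(F).$$
So Lemma 8 applies to the distributions $\mu_x$ of Section VI-C, and it contradicts Lemma 7. The makespan is therefore at least
$$Rd=\Omega\big(d\,h^{1-1/k}r\big)=\Omega\Big(\frac{d\,m^{2-1/k}}{(\log m)^{3-1/k}}\Big).$$
If $k>\log m$, use the instance for $k'=\lfloor\log m\rfloor$. The same bound holds because $h^{1-1/k'}\ge h/4$.

Now take $m=\lfloor c_1\log s\rfloor$, where $c_1>0$ is small enough that the numbers of shards and transactions sum to at most $s$. For each transaction, add a *twin* of its home shard $u$ and make the twin its new home. A twin holds no account. It is at distance $d$ from $u$ and from the other twins of $u$, and at distance $\mathrm{dist}(u,v)$ from any other original shard $v$ and its twins. Add further twins until there are exactly $s$ shards.

All original nonzero distances are at least $d$, so the result is a metric, and the radius is still $d$. Replacing twins by their originals increases no distance and preserves (S1) and (S2). Hence the lower bound carries over. There are at most $s$ transactions, so $l\le s$. For fixed $k$, we have $l\le2^{O(km/\log m)}=s^{o(1)}$. ∎

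**Corollary 1.** For $s\ge s_0$ and $k\ge2$, let $\mathcal R(s,k)$ be the supremum of $\mathrm{OPT}/d$ over weighted graphs with $s$ shards and batches with at most $k$ accounts per transaction and $kl\le d$. Then
$$\Omega\Big(\frac{\log^{2-1/k}s}{(\log\log s)^3}\Big)\le\mathcal R(s,k)\le O\big(\log^{2-1/k}s\cdot\log\log s\big).$$
In particular, single-site schedules with makespan $O(kl+d)$ do not always exist, even for $k=2$.

*Proof.* The upper bound is Theorem 2. For the lower bound, apply Theorem 3 with any $d\ge kl$, which is possible because $l$ does not depend on $d$. ∎

## VII. Conclusions

For single-site scheduling of batches with $kl\le d$, the worst-case cost of distance is $d\log^{2-1/k}s$, up to powers of $\log\log s$. Both logarithmic factors paid by cluster-based schedulers are needed for large transactions. For transactions of fixed size, a distributed scheduler saves a power of $\log s$, and no offline schedule saves a larger power in the worst case.

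Three questions remain. The first is the exact trade-off between load and distance, including whether $O(kl+\Lambda d)$ rounds always suffice. The second is whether the lower bound holds with polylogarithmic load. The third is how much can be gained by recomputing transactions at several shards, which removes condition (S2).
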